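# The Value of a Derivative Sign in Adaptive Gradient Sparsification: A Competitive Analysis Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient sparsification lets a federated learning system trade communication against computation. Han, Wang and Leung tune the sparsity level online from the sign of the derivative of the training time. They prove sublinear regret when one level is best throughout training. We ask how much time is lost by keeping only the sign when the best level may change arbitrarily. Under diminishing returns, we determine the answer exactly. For one sparsity level the optimal competitive ratio is $4/3$, and it is $2(H+1)/(H+2)$ when noise weakens the signs by an unknown factor of at most $H$. When a round has $d$ phases, as in layer-wise sparsification, the optimal ratio is $d$ without feedback, $2d/(d+1)$ with one sign per round, and $4/3$ with two or more. Two signs reach $4/3+\epsilon$ with an additive cost polynomial in $d$. With one sign, every bounded ratio requires an additive cost of $\exp(\Omega(d^{1/6}))$.

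**Index Terms**—Competitive analysis, federated learning, gradient sparsification, online learning, sign feedback

## I. Introduction

A round of federated learning (FL) consists of computing gradients and transmitting them. With *gradient sparsification* (GS), only $k$ elements are transmitted. A small $k$ makes rounds short, a large $k$ makes them productive, and the best compromise is not known in advance.

Han, Wang and Leung [1] cast the choice of $k$ as an online learning problem with two unusual features. First, the feedback is only the *sign* of a derivative, because its magnitude is hard to estimate. Second, the cost of an alternative $k$ is the time it would need to repeat *the progress that the learner actually made*. Their $O(\sqrt M)$ regret bound over $M$ rounds assumes that the same $k$ is optimal at every loss level.

That assumption makes every sign point toward one target. Without it, one round may say "send more" because sending more is far faster, and the next may say "send less" because sending less is barely faster. The learner cannot tell which statement matters. Still, the second feature limits the damage, since the weight of each round is its duration, which the learner knows.

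This raises two questions: 1) What is the smallest slowdown that derivative signs can guarantee when the best sparsity level moves arbitrarily? 2) If several levels are tuned together, how many signs per round are needed? Our contributions are as follows.

1. For one level, we give a one-line update with ratio $2(H+1)/(H+2)$ under the noise model of [1]. It does not know $H$, and it is optimal for every $H$.
2. For $d-1$ levels, we determine the optimal ratio for every number of signs per round (Table I). Two signs are worth as much as a complete ranking of all configurations.
3. We show that two signs approach $4/3$ with an additive cost polynomial in $d$. With one sign and a polynomial additive cost, the ratio is $\Omega(d^{1/6}/\log d)$.

**Table I.** Optimal ratio of training time to that of a fixed configuration, with exact signs.

| Feedback per round | Optimal ratio |
|---|---|
| None | $d$ |
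| Signs of all partial derivatives | between $(d-1)/4$ and $d$ |
| One sign, along a chosen direction | $2d/(d+1)$ |
| Two signs, along chosen directions | $4/3$ |
| All signs and all pairwise comparisons | $4/3$ |

## II. Related Work

The compression level has also been adapted using numerical information about gradients [2] or network conditions [3]. Khirirat et al. [2] show that the guaranteed descent of a top-$k$ step is concave in $k$. This motivates our assumption of diminishing returns.

Optimization from derivative signs or comparisons has mostly been studied for a fixed objective [4], [5]. For adversarially changing convex costs, the strongest results we know are those of Lu et al. [6], who obtain $O(M^{3/4})$ regret in general. In their model, the mean of a comparison is a smooth function of the cost difference with a known nonzero slope, so it carries the magnitude. Exact signs and the noisy signs of [1] do not. To our knowledge, optimal ratios for this feedback were not previously known.

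The cost of ordinal information is studied in social choice as *distortion*. For example, rankings of $d$ alternatives approximate proportional fairness within $\Theta(\log d)$ [7]. Closest to our sign-counting question, Ge et al. [8] show that two comparisons per voter identify a distribution of linear preferences, whereas one does not. Recovering the odd part of such a distribution from single choices appears in [9] and rests on [10]. Lemma 3 is a version of these known facts. They concern *directions*, while our ratios measure the loss caused by *magnitudes* that no number of signs reveals.

We also borrow online gradient ascent [11], Indyk's Cauchy sketch [12], and the planted-subset method for statistical-query lower bounds [13]. The equilibrium of Algorithm 1 is a time-weighted form of the uniform phantom rule [14]. The inequality behind the constant $4/3$ is familiar from selfish routing [15].

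**Roadmap:** Section III formulates the problem. Section IV presents the algorithms, Section V gives the lower bounds, and Section VI concludes. All proofs are in the appendix.

## III. Problem Formulation

### A. Preliminaries

A round has $d\ge2$ phases. Computation takes one unit of time. Communication phase $j<d$ sends $k_j>0$ elements and takes time $\beta_jk_j$, where $\beta_j$ is known. As in [1], which has $d=2$, we treat $k$ as continuous. The round lasts $\gamma=1+\sum_j\beta_jk_j$. We describe a configuration by its *time shares*
$$u=(\beta_1k_1,\dots,\beta_{d-1}k_{d-1},1)/\gamma .$$
These range over the open probability simplex $\Delta\subset\mathbb R^d$, and $\gamma(u)=1/u_d$.

Following [1], let $t(k,l)$ be the time per unit decrease of the loss at loss level $l$. If round $m$ lowers the loss from $L_{m-1}$ to $L_m$, its cost function is
$$\tau_m(k)=\int_{L_m}^{L_{m-1}}t(k,l)\,dl,$$
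which we assume is finite and differentiable. At the configuration actually used, $\tau_m$ equals the duration of the round.

**Assumption 1** (Diminishing returns). For each $l$, the progress per round $p(k,l):=\gamma/t(k,l)$ is positive and concave in $k$.

Nothing is assumed about how $p$ changes with $l$.

**Proposition 1.** *Under Assumption 1, $1/\tau_m$ is a positive concave function of the time shares.*

### B. Online Learning Formulation

By Proposition 1, the setting above is a case of the following game. In round $m$:

1. The learner chooses $u_m\in\Delta$ and spends time $\gamma_m=\gamma(u_m)$.
2. The environment, which knows the past and $u_m$, chooses a positive, concave, differentiable *speed function* $r_m$ on $\Delta$.
3. The learner chooses $b$ directions, possibly using fresh randomness. It observes the signs of the derivatives of $r_m$ at $u_m$ along them. We call each such observation a *probe*.

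Training ends at a bounded stopping time $M$, which may depend on everything up to the choice of $u_{M+1}$. The learner's time, and the time that a fixed $v\in\Delta$ needs for the same progress, are
$$T=\sum_{m=1}^M\gamma_m,\qquad T(v)=\sum_{m=1}^M\gamma_m\frac{r_m(u_m)}{r_m(v)} .$$
The regret of [1] is $T-T(v)$ for the best $v$.

**Definition 1** (Competitive ratio). A learner is *$(\rho,C)$-competitive* if $\mathbb E T\le\rho\,\mathbb E T(v)+C$ for every environment, stopping time and $v\in\Delta$. The *optimal ratio* is the infimum of $\rho$ over all learners and finite $C$.

## IV. Online Learning from Derivative Signs

### A. One Sparsity Level

Let $d=2$, and identify $u$ with the communication share $\beta k/(1+\beta k)$. Let $s_m=\operatorname{sign}\tau_m'(k_m)=-\operatorname{sign}r_m'(u_m)$. In this subsection we allow the noise of [1]. The learner sees $\hat s_m\in\{-1,0,1\}$ with conditional mean $s_m/H_m$, where the environment chooses $H_m\in[1,H]$. Exact signs correspond to $H=1$.

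**Algorithm 1: Matching the communication share to the signs**

> **Input:** a compact interval $U\subset(0,1)$, a step size $\eta>0$, and $u_1\in U$.
>
> For $m=1,2,\dots$:
> 1. Run a round with share $u_m$, obtain $\hat s_m$, and set $y_m=(1-\hat s_m)/2$.
> 2. Set $u_{m+1}=\mathcal P_U\!\left(u_m+\eta\gamma_m\dfrac{y_m-u_m}{u_m(1-u_m)}\right)$, where $\mathcal P_U$ is projection onto $U$.

The update of [1] settles where the two signs are equally frequent. Algorithm 1 settles where *the fraction of time spent communicating equals the fraction of time in which the sign asks for more communication*.

Define $\rho_H=2(H+1)/(H+2)$ and $G=\max_{u\in U}\gamma(u)/\min\{u,1-u\}$.

**Theorem 1.** *For every $H\ge1$ and $v\in U$, Algorithm 1 satisfies*
$$\mathbb E T\le\rho_H\,\mathbb E T(v)+\frac1{2\eta}+\frac{\eta G^2}{2}\,\mathbb E M .$$
*For every $\epsilon>0$, a choice of $U$ and $\eta$ independent of $H$ makes it $(\rho_H+\epsilon,C)$-competitive with $C$ finite.*

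For a fixed $M$, the choice $\eta=1/(G\sqrt M)$ gives the additive term $G\sqrt M$.

### B. Several Levels, One Sign

From here on, signs are exact unless stated otherwise. One sign per round cannot detect pairs of rounds with opposite gradients. Our learner therefore holds $u$ fixed for a block and estimates what remains after such pairs cancel. It follows the remainder and treats the cancelled rounds as a reason to move toward equal shares.

**Theorem 2.** *For every $d\ge2$ and $\epsilon>0$, some learner using one sign per round is $\left(\frac{2d}{d+1}+\epsilon,\,C\right)$-competitive with $C$ finite.*

### C. Several Levels, Two Signs

A positive concave function cannot be arbitrarily steep relative to its value. Each gradient direction therefore has a largest possible magnitude. Our learner acts approximately as if that magnitude occurred. It obtains the required scale from a random sketch whose dimension depends only on $\epsilon$.

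**Theorem 3.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $d\ge2$, some learner using two signs per round is $\left(\frac43+\epsilon,\,C_\epsilon d^5\right)$-competitive. Both directions are chosen before either sign is seen.*

## V. Lower Bounds

### A. Optimality of the Ratios

**Theorem 4.** *The optimal ratio is:*

- *a) at least $\rho_H$ for $d=2$ with noisy signs;*
- *b) at least $4/3$ for every $d\ge2$, even if the learner sees all derivative signs of $r_m$ and the sign of $r_m(v)-r_m(v')$ for all $v,v'$;*
- *c) at least $2d/(d+1)$ with one sign per round;*
- *d) exactly $d$ without feedback;*
- *e) at least $(d-1)/4$ if the feedback consists of the signs of all partial derivatives $\partial\tau_m/\partial k_j$.*

Theorems 1–4 establish Table I.

*Remark:* The functions used in a) have $t=1/r$ convex in $k$, with bounded derivative on each search interval. Among the conditions of [1, Assumption 2], only the common minimizer fails. The same functions force Algorithm 2 of [1] to a ratio arbitrarily close to $2$, even with exact signs (Appendix F). This is the ratio of the rule $k=1/\beta$, which uses no feedback.

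### B. The Additive Cost of One Sign

The constant in Theorem 2 cannot be polynomial in $d$.

**Theorem 5.** *There is an absolute constant $c>0$ such that every $(\rho,C)$-competitive learner using one sign per round satisfies*
$$\rho\,\log_2\bigl(\rho(C+2)\bigr)\ge c\,d^{1/6}.$$

*Remark:* Except in Theorem 4e), the hard environments draw the $r_m$ independently from a fixed distribution. Their comparators can be near the boundary of $\Delta$, so the bounds describe wide search ranges.

For deterministic learners with exact signs, the bounds also hold when $t(k,l)$ is fixed before training. To see this, take a bad realization and set $t=1/r_m$ on consecutive loss intervals of lengths $\gamma_mr_m(u_m)$. We do not claim the lower bounds for randomized learners, or for noisy signs, when $t(k,l)$ must be fixed in advance. All upper bounds apply in that case.

## VI. Conclusion

When the best sparsity level can move freely, discarding the magnitude of the derivative costs a factor of exactly $4/3$ in training time. This factor does not grow with the number of tuned levels, provided that two suitable signs are observed per round. With one sign, the ratio stays below $2$, but only at a superpolynomial additive cost.

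These results are theoretical. Assumption 1 is a modeling assumption for GS with accumulated gradients, and we have not estimated $C_\epsilon$. Future work could seek a practical two-sign learner and determine whether randomization helps when $t(k,l)$ is fixed in advance.

## Appendix

### A. Proof of Proposition 1

We have
$$\frac1{t(k,l)}=u_d\,p\!\left(\frac{u_1}{\beta_1u_d},\dots,\frac{u_{d-1}}{\beta_{d-1}u_d},\,l\right).$$
This is the perspective of a concave function, so it is concave in $u$. By Cauchy–Schwarz, $1/\tau_m=\min_\pi\int\pi(l)^2/t(k,l)\,dl$, where $\pi$ ranges over probability densities on $[L_m,L_{m-1}]$. A minimum of concave functions is concave. ∎

### B. Common Lemmas

Define the comparator's *saving* in round $m$ by $S_m(v)=1-r_m(u_m)/r_m(v)$. Then $T-T(v)=\sum_m\gamma_mS_m(v)$. We drop $m$ when discussing one round, and write $x_\pm=\max\{\pm x,0\}$. Let
$$w_j=\frac{\partial_{e_j-u}\,r(u)}{r(u)},\qquad g=\mathbf 1+w .$$

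**Lemma 1.** *For any $z\in\mathbb R^d$, one probe reveals $\operatorname{sign}\langle w,z\rangle$. Moreover, $g\ge0$, $\langle g,u\rangle=1$, and for all $v\in\Delta$,*
$$\frac{r(v)}{r(u)}\le\langle g,v\rangle\le\max_j\frac{v_j}{u_j},\qquad S(v)\le1-\frac1{\langle g,v\rangle}\le\frac{\langle g,v\rangle}4 .$$

*Proof.* The derivative of $r$ along $z-(\sum_jz_j)u$ is $r(u)\langle w,z\rangle$. Taking $z=u$ gives $\langle w,u\rangle=0$. Taking $z=v$ and using concavity gives $0<r(v)/r(u)\le\langle g,v\rangle$. Letting $v\to e_j$ gives $g_j\ge0$. Thus $\langle g,v\rangle$ is an average of the numbers $v_j/u_j$ with weights $g_ju_j$. Finally, $1-1/x\le x/4$ for $x>0$. ∎

Let $U_\epsilon=\{u\in\Delta:\min_ju_j\ge\epsilon/d\}$. On this set, $\gamma\le\Gamma:=d/\epsilon$. For $v\in\Delta$, the point $v'=(1-\epsilon)v+\epsilon\mathbf1/d$ lies in $U_\epsilon$. Concavity and positivity give $r_m(v')\ge(1-\epsilon)r_m(v)$, so
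$$T(v')\le T(v)/(1-\epsilon).\tag{1}$$

We also use the standard bound for online gradient ascent [11]. If $U$ is closed and convex and $u_{i+1}=\mathcal P_U(u_i+\eta z_i)$, then for every $v\in U$,
$$\sum_i\langle z_i,v-u_i\rangle\le\frac{\|u_1-v\|^2}{2\eta}+\frac\eta2\sum_i\|z_i\|^2.\tag{2}$$

**Lemma 2.** *Let $0\le\theta<1-\epsilon$. Suppose that a block of $N$ rounds played at any $u\in U_\epsilon$ yields a vector $\hat h$ with $\|\hat h\|\le K$. Suppose also that, against every environment and conditionally on the history before the block,*
$$\mathbb E\,\frac1N\sum_{m\in\text{block}}S_m(v)\le\theta+\mathbb E\langle\hat h,v-u\rangle\qquad\text{for all }v\in U_\epsilon .$$
*Then there is a $(\rho,C)$-competitive learner with $\rho=[(1-\epsilon)(1-\theta-\epsilon)]^{-1}$ and $C=\rho N\Gamma(1+K^2/\epsilon)$.*

*Proof.* After each block, set $u\leftarrow\mathcal P_{U_\epsilon}(u+\eta N\gamma(u)\hat h)$ with $\eta=\epsilon/(N\Gamma K^2)$. For the analysis, complete the last block with constant speed functions. These save nothing, and the completed time satisfies $T'\le T+N\Gamma$.

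Whether a block is started is known before it is played. We may therefore sum the hypothesis over the started blocks with weights $N\gamma(u)$. Applying (2) gives, for $v\in U_\epsilon$,
$$\mathbb E[T-T(v)]\le\theta\,\mathbb ET'+\frac1\eta+\frac{\eta N\Gamma K^2}{2}\,\mathbb ET'\le(\theta+\epsilon)\,\mathbb ET+N\Gamma(1+K^2/\epsilon).$$
Rearranging and using (1) proves the lemma. ∎

The next lemma rests on the following theorem of Rubin [10]. For $n\ge2$, the hemispherical transform $f\mapsto\int_{\langle x,z\rangle>0}f(z)\,dz$ is a bijection of the space of odd $C^\infty$ functions on the unit sphere of $\mathbb R^n$.

**Lemma 3.** *Let $F$ be a $C^\infty$ function on the unit sphere of $\mathbb R^n$, where $n\ge2$. Let $Q:\mathbb R^d\to\mathbb R^n$ be a known linear map. Two nonadaptive probes give an unbiased estimate of $F(Qw/\|Qw\|)$, bounded by a constant depending only on $F$. If $F$ is odd, one probe suffices. The estimate is zero when $Qw=0$.*

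*Proof.* For odd $F$, Rubin's theorem gives a smooth $F^\sharp$ such that $F(x)=\mathbb E[F^\sharp(z)\operatorname{sign}\langle x,z\rangle]$, with $z$ uniform on the sphere. For $x=Qw/\|Qw\|$, this sign equals $\operatorname{sign}\langle w,Q^\top z\rangle$, which is one probe.

In general, split $F$ into odd and even parts $F_o$ and $F_e$. On the sphere,
$$F(x)=F_o(x)+\sum_i\bigl(x_iF_e(x)\bigr)\,x_i .$$
Use one probe to estimate $F_o$ and all the odd functions $x_iF_e(x)$. Use an independent probe to estimate all the $x_i$. Substituting these estimates gives the result. ∎

### C. Proof of Theorem 1

Let $\theta=H/(2H+2)$, and consider the nonnegative quantity
$$Z=y\,\frac vu+(1-y)\frac{1-v}{1-u}=1+\frac{(y-u)(v-u)}{u(1-u)} .$$
We claim that $S(v)\le\theta\,\mathbb EZ$, where the expectation is over the current noise. This is clear if $S(v)\le0$.

Suppose that $S(v)>0$ and $v>u$. Concavity gives $r'(u)>0$, so $\mathbb Ey\ge(H+1)/(2H)=1/(4\theta)$. Lemma 1 then yields $S(v)\le v/(4u)\le\theta\,\mathbb EZ$. The case $v<u$ is symmetric.

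Multiply the claim by $\gamma_m$, sum over $m\le M$, and apply (2):
$$\mathbb E[T-T(v)]\le\theta\,\mathbb ET+\theta\left(\frac1{2\eta}+\frac{\eta G^2}2\,\mathbb EM\right).$$
The stated bound follows because $1/(1-\theta)=\rho_H$ and $\theta\rho_H\le1$. For the last assertion, take $U=U_{\epsilon'}$ with $\epsilon'$ small, use (1) and $M\le T$, and then take $\eta$ small. ∎

### D. Proof of Theorem 2

Theorem 1 covers $d=2$, so let $d\ge3$. Fix a small $\epsilon$, and let $\mathbb S$ be the unit sphere of $\mathbf1^\perp$. For $u,v\in U_\epsilon$ and $x\in\mathbb S$, define
$$\bar g(x)=\frac{x-(\min_jx_j)\mathbf1}{\langle x,u\rangle-\min_jx_j},\qquad \Phi(x)=1-\frac1{\max\{1,\langle\bar g(x),v\rangle\}} .$$
Then $\min_j\bar g_j(x)=0$ and $\langle\bar g(x),u\rangle=1$.

If $w=0$, then $S(v)\le0$. Otherwise, let $x$ be the normalized projection of $w$ onto $\mathbf1^\perp$. Then $w=\lambda(\bar g(x)-\mathbf1)$ for some $\lambda>0$, and $w\ge-\mathbf1$ forces $\lambda\le1$. Hence $S(v)\le\Phi(x)$ by Lemma 1.

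**Lemma 4.** *Let $u^{-1}=(1/u_j)_j$. For every $x\in\mathbb S$,*
$$\Phi(x)\le\frac14+\frac14\langle\bar g(x),v-u\rangle,\qquad 0\le\Phi(x)+\Phi(-x)\le1-\frac1d+\frac{\langle u^{-1},v-u\rangle}{d^2}.$$

*Proof.* The first bound is $\Phi(x)\le\langle\bar g(x),v\rangle/4$. For the second, $\langle\bar g(\pm x),v\rangle-1$ has the sign of $\pm\langle x,v-u\rangle$. Thus at most one of $\Phi(\pm x)$ is nonzero, and it is at most $1-1/\Lambda$, where $\Lambda=\max_jv_j/u_j$. Now use $1/\Lambda\ge2/d-\Lambda/d^2$ and $\Lambda\le\langle u^{-1},v\rangle=d+\langle u^{-1},v-u\rangle$. ∎

*Proof of Theorem 2.* The function $\Phi$ is uniformly continuous in $(u,x,v)$. Take a finite smooth partition of unity $\{2\chi_i\}$ on $\mathbb S$, with each $\chi_i$ supported close enough to a point $\xi_i$. Then, for all $u,x,v$,
$$\Phi(x)\le\epsilon+\sum_i\bigl[\chi_i(x)\Phi(\xi_i)+\chi_i(-x)\Phi(-\xi_i)\bigr].$$

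For a block of $N$ rounds at $u$, put
$$p_i^\pm=\frac1N\sum_{m:\,w_m\ne0}\chi_i(\pm x_m),\qquad o_i=p_i^+-p_i^- .$$
We have $p_i^\pm=(o_i)_\pm+\min\{p_i^+,p_i^-\}$ and $2\sum_i\min\{p_i^+,p_i^-\}\le1-\|o\|_1$. Apply the first bound of Lemma 4 to the masses $(o_i)_\pm$, and the second to the paired masses. Since $1/4\le(d-1)/(2d)$, we obtain
$$\frac1N\sum_mS_m(v)\le\epsilon+\frac{d-1}{2d}+\langle h(o),v-u\rangle,$$
where
$$h(o)=\frac14\sum_i\bigl[(o_i)_+\,\bar g(\xi_i)+(o_i)_-\,\bar g(-\xi_i)\bigr]+\frac{1-\|o\|_1}{2d^2}\,u^{-1}.$$

Each function $\chi_i(x)-\chi_i(-x)$ is smooth and odd. The single probe of Lemma 3 estimates all of them at once. Let $\hat o$ be the block average of these estimates. It is bounded, and $N(\hat o-o)$ is a sum of bounded martingale differences. Hence $\mathbb E\|\hat o-o\|=O_{d,\epsilon}(N^{-1/2})$.

The map $h$ is Lipschitz, uniformly over $u\in U_\epsilon$. For large $N$, Lemma 2 therefore applies with $\hat h=h(\hat o)$ and $\theta=(d-1)/(2d)+2\epsilon$. The resulting ratio tends to $2d/(d+1)$ as $\epsilon\to0$. ∎

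### E. Proof of Theorem 3

Fix $0<\epsilon<1/10$. Recall that $w\ge-\mathbf1$ and $\langle w,u\rangle=0$. For $w\ne0$, put
$$a=\sum_ju_j(w_j)_-=\sum_ju_j(w_j)_+\in(0,1].$$

**Lemma 5.** *There are an integer $n$ and a smooth function $c:\mathbb R^{2n}\setminus\{0\}\to(0,\infty)$, positively homogeneous of degree one and depending only on $\epsilon$, with the following property. For each $d$ and $u$ there is a random linear map $Q:\mathbb R^d\to\mathbb R^{2n}$ such that, for every such $w\neq0$, the variable $c=c(Qw)$ satisfies*
$$\Pr\{a/2\le c\le1+\epsilon\}\ge1-\epsilon,\tag{3}$$
$$\mathbb E\sum_ju_j(1+w_j/c)_+\le1+2\epsilon.\tag{4}$$

*Proof.* Let $n$ be odd. Draw indices $I_1,\dots,I_n$ from $u$ and standard Cauchy variables $\zeta_{ij}$, all independently. Let $Qw=(X,Y)$, where
$$X_i=w_{I_i},\qquad Y_i=\tfrac12\sum_ju_j\zeta_{ij}w_j .$$
The $Y_i/a$ are independent standard Cauchy variables, so $Qw\ne0$ almost surely. Define
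$$c_0=\max_i(X_i)_-,\quad \bar a=\frac1n\sum_i(X_i)_-,\quad \hat a=\operatorname{median}_i|Y_i|,\quad c_1=c_0+\frac{|\hat a-\bar a|}\epsilon .$$
Since $\bar a\le c_0\le1$, we have $c_1\ge\hat a$.

The law of $\hat a/a$ depends only on $n$ and concentrates at $1$ as $n\to\infty$. The bound $\Pr\{\hat a/a>x\}\le(4/x)^{n/2}$ upgrades this to $\mathbb E|\hat a/a-1|\to0$. The reciprocal of a standard Cauchy variable is standard Cauchy, so $a/\hat a$ has the same law as $\hat a/a$. Also, $\mathbb E|\bar a-a|\le n^{-1/2}$.

Let $D_n$ be the Kolmogorov distance between the empirical and true laws of the $(X_i)_-$. The inequality $\Pr\{D_n>x\}\le2e^{-2nx^2}$ [16] gives $\mathbb ED_n=O(n^{-1/2})$. We can therefore fix $n$, depending only on $\epsilon$, so that
$$\Pr\{\hat a<a/2\ \text{ or }\ c_1>1+\epsilon/2\}\le\epsilon/2,\qquad \mathbb E|a/\hat a-1|+\mathbb ED_n\le\epsilon .$$

Since $\mathbb E|X_i|\le2$ and $a\le1$, we have $\Pr\{\|Qw\|_\infty>x\}\le3n/x$. Fix $\delta>0$, depending only on $\epsilon$, with $\Pr\{\delta\|Qw\|>\epsilon/2\}\le\epsilon/2$. As a function of $(X,Y)$, $c_1$ is continuous, nonnegative and homogeneous. Approximating it on the unit sphere gives a smooth homogeneous $c$ with $c_1<c\le c_1+\delta\|\cdot\|$. This proves (3).

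For (4), every sampled $(X_i)_-$ is at most $c_0$, and $c\ge c_0$. Hence
$$\begin{aligned}
\sum_ju_j\bigl((w_j)_--c\bigr)_+&\le a-\int_0^{c_0}\sum_{j:\,(w_j)_->x}u_j\,dx\\
&\le a-\bar a+c_0D_n\\
&\le c\,\bigl(|a/\hat a-1|+\epsilon+D_n\bigr).
\end{aligned}$$
The last step uses $\hat a\le c$ and $|\hat a-\bar a|\le\epsilon c$. Because $\langle w,u\rangle=0$,
$$\sum_ju_j(1+w_j/c)_+=1+\frac1c\sum_ju_j\bigl((w_j)_--c\bigr)_+ .$$
Taking expectations proves (4). ∎

*Proof of Theorem 3.* We first write an approximation of $(1+x)_+$ as a sum of bounded smooth pieces. Choose smooth functions $\phi$ and $\kappa$ such that:

- $(1+x)_+\le\phi(x)\le(1+x)_++\epsilon$, with $\phi(x)=(1+x)_+$ outside $(-2,0)$;
- $\kappa(x)=x$ for $x\le1$, $\kappa$ is constant for $x\ge2$, and $0\le\kappa(x)\le x$ for $x\ge0$.

Put $\psi_0(x)=\phi(x)-x+\kappa(x)$ and $\psi_1(x)=2\kappa(x/2)-\kappa(x)$. Both are constant near $+\infty$ and near $-\infty$. With $J=\lceil\log_2(2d/\epsilon)\rceil$, define
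$$\phi_J(x)=\psi_0(x)+\sum_{i=0}^{J-1}2^i\psi_1(x/2^i)=\phi(x)-x+2^J\kappa(x/2^J).\tag{5}$$
Then $0\le\phi_J\le\phi$, and $\phi_J(x)=\phi(x)$ for $x\le2^J$.

The functions $(x_0,x')\mapsto\psi_0(x_0/c(x'))$ and $(x_0,x')\mapsto\psi_1(x_0/c(x'))$ are constant near each pole $x'=0$ of the unit sphere of $\mathbb R^{1+2n}$. They therefore extend smoothly to that sphere. They are invariant under positive scaling and depend only on $\epsilon$.

In each round, draw $Q$, a uniform index $j$, and one term of the sum in (5) with probability proportional to its coefficient. The coefficients add up to $2^J$. Estimate the chosen value $\psi_0(w_j/c)$ or $\psi_1(w_j/(2^ic))$ by applying Lemma 3 to $(w_j,Qw)$ or $(w_j/2^i,Qw)$. Multiply the estimate by $d\,2^Je_j$ and call the result $\tilde h$. Then $\|\tilde h\|=O_\epsilon(d^2)$.

For $w\ne0$, the mean $h$ of $\tilde h$ has entries $h_j=\mathbb E\phi_J(w_j/c)\ge0$. By (4), $\langle h,u\rangle\le1+3\epsilon$. On the event in (3), we have $w_j/c\le2/u_j\le2^J$ for all $j$, since $u_jw_j\le a$. If $\langle w,v\rangle\ge0$, then on this event
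$$\sum_jv_j\phi_J(w_j/c)\ge1+\frac{\langle w,v\rangle}c\ge\frac{\langle g,v\rangle}{1+\epsilon}.$$
So $\langle h,v\rangle\ge(1-2\epsilon)\langle g,v\rangle$ in this case. If $\langle w,v\rangle<0$, then $S(v)\le0\le\langle h,v\rangle$. In both cases, Lemma 1 gives
$$S(v)\le\frac{\langle h,v\rangle}{4(1-2\epsilon)}\le\frac{1+3\epsilon}{4(1-2\epsilon)}+\frac{\langle h,v-u\rangle}{4(1-2\epsilon)} .$$
This also holds for $w=0$, where $\tilde h=0$ and $S(v)\le0$.

Apply Lemma 2 with $N=1$, $\hat h=\tilde h/(4-8\epsilon)$ and $\theta=(1+3\epsilon)/(4-8\epsilon)$. The ratio is $4/3+O(\epsilon)$, and the additive constant is $O_\epsilon(\Gamma d^4)=O_\epsilon(d^5)$. ∎

### F. Proof of Theorem 4

**Lemma 6.** *Let a random index $A$ specify an environment and a comparator $v_A$. Suppose that, given the history and $u_m=u$,*
$$\mathbb E\,\frac{r_m(u)}{r_m(v_A)}\le\mu_A(u)\le\mu_{\max},\qquad\text{where }\ \mathbb E_A\,\mu_A(u)\le\bar\mu\ \text{ for every }u .$$
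*Let $P_A$ be the law of $(u_1,\dots,u_N)$ for a $(\rho,C)$-competitive learner. If $\mathbb E_A\operatorname{TV}(P_A,P_0)\le\delta$ for some law $P_0$, then*
$$C\ge N(1-\rho\bar\mu-\rho\mu_{\max}\delta).$$

*Proof.* Let $Y_m=\sum_{i\le m}\gamma_i(1-\rho\mu_A(u_i))$. Let $\nu\le N$ be the first round at which the total time reaches $N$. Stop at whichever $M\in\{\nu-1,\nu\}$ gives the larger $Y_M$. This is allowed because $Y_\nu$ is known once $u_\nu$ is chosen. Then $C\ge\mathbb E[T-\rho T(v_A)]\ge\mathbb EY_M$.

Shorten round $\nu$ to obtain durations $\tilde\gamma_1,\dots,\tilde\gamma_\nu$ that sum to $N$. By interpolation, $Y_M\ge N-\rho\sum_i\tilde\gamma_i\mu_A(u_i)$. The last sum lies in $[0,N\mu_{\max}]$. Its mean under $P_0$, averaged over $A$, is at most $N\bar\mu$. Replacing $P_0$ by $P_A$ adds at most $N\mu_{\max}\delta$. ∎

If the law of the feedback does not depend on $A$, then $\delta=0$ for all $N$, and so $\rho\ge1/\bar\mu$. This is the case in each construction below.

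**a)** Let $A\in\{0,1\}$ be uniform, and let $q=H/(H+1)$. When $A=1$, each round independently uses
$$r^{\rm steep}(u)=u\ \text{ with }H_m=H,\qquad\text{or}\qquad r^{\rm flat}(u)=\Bigl(1+\frac{\epsilon^2}{1-u}\Bigr)^{-1}\ \text{ with }H_m=1,$$
with probabilities $q$ and $1-q$. The comparator is $v_1=1-\epsilon$. For $A=0$, replace $u$ by $1-u$ throughout.

Let $\hat s_m\in\{-1,1\}$. Its mean is $\pm(q/H-(1-q))=0$, so the feedback is a fair coin in both environments. We may take
$$\mu_1(u)=\frac{qu}{1-\epsilon}+(1-q)(1+\epsilon),\qquad\mu_0(u)=\mu_1(1-u).$$
As $\epsilon\to0$, $\bar\mu\to1-q/2=1/\rho_H$. The reciprocals of all four speed functions are convex in $k$, since $1/u=1+1/(\beta k)$ and $1/(1-u)=1+\beta k$.

**b)** Use a) with $H=1$, as functions of the first share only. The feedback depends only on whether $r_m$ increases or decreases in that share, which is a fair coin in both environments.

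**c)** Let $A=j$ be uniform on $\{1,\dots,d\}$, and let $v_A=(1-\epsilon)e_j+\epsilon\mathbf1/d$. In each round, put $a=e_j+\epsilon\xi$ with $\xi$ uniform on $[0,1]^d$. Use $r(u)=\langle a,u\rangle$ or $r(u)=1-\epsilon\langle a,u\rangle$ with equal probability. Along any nonzero direction the derivative is almost surely nonzero, and its sign is a fair coin. We may take
$$\mu_A(u)=\frac{u_j+\epsilon}{2(1-\epsilon)}+\frac1{2(1-2\epsilon)},$$
so $\bar\mu\to(d+1)/(2d)$.

**d)** Use $A$ and $v_A$ from c), with $r(u)=u_j$. Then $\bar\mu\to1/d$. Conversely, Lemma 1 shows that $u_m=\mathbf1/d$ is $(d,0)$-competitive.

**e)** We may assume $d\ge3$. Split the phases into two sets of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $A$ consist of one uniform phase from each set. Let $v_A$ give weight $\lambda<1/2$ to each of these two phases.

In round $m$, let $B$ be the set with the smaller mass under $u_m$, breaking ties in a fixed way. Let $j$ be the member of $A$ in $B$. Use $r_m(u)=\langle a,u\rangle$ with $a=\mathbf1_B+\lambda e_j/u_{m,j}$.

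Since $r_m(u_m)<1$, we have $w_i>0$ on $B$ and $w_i<0$ elsewhere. Increasing $k_i$ moves $u$ along $e_i-u$, so the feedback is determined by $B$ and reveals nothing about $A$. Also, $r_m(v_A)\ge\lambda^2/u_{m,j}$. We may thus take $\mu_A(u)=u_j/\lambda^2$ and $\bar\mu=1/(\lambda^2(d-1))$. Letting $\lambda\to1/2$ completes the proof. ∎

*Remark:* Algorithm 2 of [1] moves $k$ against the sign by decreasing steps $\delta_m\to0$. Present $r^{\rm flat}$ for $m_0$ rounds, which drives it to $k_{\min}$, and then alternate $r^{\rm steep}$ and $r^{\rm flat}$ with exact signs. The alternating steps keep $k_m$ within $\delta_{m_0}$ of $k_{\min}$. As $M\to\infty$, $m_0\to\infty$ and $\epsilon\to0$, the ratio against $k_{\max}$ tends to $2/(1+u_{\min}/u_{\max})$. Here $u_{\min}$ and $u_{\max}$ are the shares at the ends of the search interval.

### G. Proof of Theorem 5

We may assume $\rho\ge1$ and $C\ge0$. Let $R=\lceil120\rho\rceil$ and $n=\lfloor(d/4)^{1/6}/R\rfloor$. We show that
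$$2^n\le25\rho(2C+1).\tag{6}$$
This implies the theorem because $(d/4)^{1/6}<R(n+1)$. The case $n=0$ is trivial. For $n\ge1$, put $s=(nR)^2$, $p=1/s$ and $q=R/s$. Note that $4s^3\le d$.

*1) A masking measure.* By Markov's inequality for polynomials, $\sup|P'|\le2n^2\sup|P|$ on $[0,1]$ whenever $\deg P\le n$. On these polynomials, the functional $P\mapsto P(p)-P(q)$ therefore has norm at most $2n^2q=2/R$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,1]$ with $\|\sigma\|\le2/R$. The measure
$$\pi=\delta_q+\sigma-\delta_p$$
annihilates all polynomials of degree at most $n$, and $\|\pi\|\le3$.

*2) The environment.* Let $A$ be a uniform $s$-subset of $\{1,\dots,d\}$. Let $v_A$ be the average of the uniform distributions on $A$ and on $\{1,\dots,d\}$. Given $\theta\in[0,1]$, draw independent bits $x_j$ with mean $\theta$ on $A$ and mean $p$ elsewhere. Put $a=x+p\xi$, with $\xi$ uniform on $[0,1]^d$.

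Let $Z=1+\|\sigma\|$. Each round is drawn independently as follows.

- With probability $1/Z$, take $\theta=q$. Use $r(u)=\langle a,u\rangle$ if $\sum_{j\in A}x_j\ge R/2$, and $r(u)=3+\langle a,u\rangle$ otherwise.
- With probability $\|\sigma_\pm\|/Z$, draw $\theta$ from $\sigma_\pm/\|\sigma_\pm\|$ and use $r(u)=3\pm\langle a,u\rangle$.

By Chebyshev's inequality, functions of the form $3\pm\langle a,u\rangle$ occur with probability at most $4/R+2/R$. For them, $r(u)/r(v_A)\le3$. In all other rounds, $r(v_A)\ge q/4$. Write $u(A)=\sum_{j\in A}u_j$. For $\theta=q$ we have $\mathbb E\langle a,u\rangle\le q\,u(A)+2p$. We may therefore take
$$\mu_A(u)=4u(A)+26/R,\qquad\mu_{\max}=5,\qquad\bar\mu=30/R\le1/(4\rho),$$
where we used $\mathbb E_A\,u(A)=s/d\le1/R$.

*3) One sign reveals almost nothing.* Fix a nonzero direction $z$ with $\sum_jz_j=0$, and let $f(x)=\mathbb E_\xi\operatorname{sign}\langle x+p\xi,z\rangle$. Expand
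$$f(x)=\sum_I\hat f(I)\prod_{j\in I}\frac{x_j-p}{\sqrt{p(1-p)}} .$$
These products are orthonormal when all bits have mean $p$. Since $|f|\le1$, we have $\sum_I\hat f(I)^2\le1$.

The response to the probe is almost surely $\pm1$. Its mean is $(\hat f(\emptyset)+D_A)/Z$, where
$$D_A=\sum_{I\subseteq A}\hat f(I)\int\left(\frac{\theta-p}{\sqrt{p(1-p)}}\right)^{|I|}d\pi(\theta).$$
The integrals vanish for $|I|\le n$. Otherwise they are at most $3s^{|I|/2}$ in absolute value. Cauchy–Schwarz and $\sum_{I\subseteq A}s^{-|I|}\le e$ give
$$D_A^2\le9e\sum_{I\subseteq A,\ |I|>n}\hat f(I)^2s^{2|I|}.$$
Since $\Pr\{I\subseteq A\}\le(s/d)^{|I|}$ and $s^3/d\le1/4$, we obtain $\mathbb E_AD_A^2\le9e\cdot4^{-n-1}$. Hence $\mathbb E_A|D_A|\le\frac52\,2^{-n}$ for every $z$.

*4) Conclusion.* Let $P_0$ be the law of the learner's actions when each nonzero probe is answered by a $\pm1$ variable with mean $\hat f(\emptyset)/Z$. This reference run is independent of $A$. Couple it with the true run. While the two agree, the next responses differ with probability at most $|D_A|/2$. Summing along the reference run gives
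$$\mathbb E_A\operatorname{TV}(P_A,P_0)\le\tfrac54N2^{-n}.$$
Take $N=\lfloor2^n/(25\rho)\rfloor$. Lemma 6 gives $C\ge N/2$, which also holds trivially if $N=0$. This proves (6). ∎
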